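# Minimax Byzantine-robust regression under arbitrary curvature heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a common slope in $\mathbb R^p$ from sites whose curvature (information) matrices are arbitrary, possibly singular, and self-reported. Up to $b$ Byzantine workers may falsify both their estimates and their curvature. Say that the honest sites *supply* $(J,t)$ if they can contribute total information $J$ with no site contributing more than $J/t$. For each fixed $\eta>0$ we construct a polynomial-time estimator whose error in the $J$-norm is of order $\sqrt{p+\log(1/\delta)}+b/\sqrt t$ with probability $1-\delta$, simultaneously for all supplied pairs with $t\ge(1+\eta)b$. The estimator knows neither $J$ nor $t$. The rate is minimax, and identification can fail when $t\le b$. The bound involves no condition number and no measure of similarity between sites. It rests on a matrix fixed-point equation whose greatest solution replaces the pooled Fisher information. As an application, we obtain the minimax rate for distributed composite quantile regression with arbitrary Gaussian designs and no moment condition on the errors.

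## 1 Introduction

Distributed regression combines local summaries. If site $k$ has an estimate with information matrix $A_k$, the efficient combination weights it by $A_k$ and has information $\sum_kA_k$. Suppose instead that a fraction $\alpha$ of $m$ identical sites is Byzantine. With $n$ records per site, the optimal Euclidean error is of order $\sqrt{p/(mn)}+\alpha/\sqrt n$ (Yin et al. 2018; Chen et al. 2018). For Gaussian messages with a common covariance, the dimension-free contamination term is attainable in polynomial time (Diakonikolas et al. 2018).

Unequal curvature puts efficiency and robustness in conflict. Weighting by reported curvature lets one liar dominate. Wu and Shi (2026) therefore multiply each composite quantile regression (CQR) score by an approximate local inverse Hessian before trimming. Their theory needs every site to be well conditioned, and it is conditional on a uniform calibration event. It leaves minimax optimality open. In their own application, every local Hessian is singular. This raises two questions. How much honest information survives Byzantine faults when curvature is unrestricted? Can that information be used in polynomial time?

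Earlier results restrict the heterogeneity. The tolerances of Gupta and Vaidya (2019) and Chen et al. (2019) depend on eigenvalues of the designs. That of Allouah et al. (2023) decreases with a gradient-dissimilarity constant. Kim (2026) removes eigenvalue lower bounds but assumes that each site covariance is dominated by a multiple of the honest average. Chen et al. (2023) allow arbitrary self-reported sample sizes for a scalar mean, by clipping them at the $(2b+1)$th largest value. Matrices have no such order statistic.

Related work treats contaminated multi-task learning with within-task covariance estimates (Tian et al. 2026), and corruption of individual records drawn from one regular design distribution (Bakshi and Prasad 2021; Adil et al. 2026). To our knowledge, no polynomial-time estimator was known to attain the optimal statistical error for unrestricted self-reported curvature matrices.

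We replace the order statistic by the greatest solution $J_s$ of
$$J=\sum_k(A_k^{-1}+sJ^{-1})^{-1},$$
interpreted through parallel sums when matrices are singular. Up to a factor of two, $J_s$ dominates every information matrix that can be spread over $2s$ sites. False reports can only increase it. The server can therefore compute a calibration from untrusted matrices that is as good as every honest calibration at once.

Several ingredients are borrowed. For positive definite matrices, the equation belongs to the family of operator means studied by Pálfia (2016). Its rank criterion is of Brascamp–Lieb type (Bennett et al. 2008; Garg et al. 2018). Related rescalings were used against outliers by Hardt and Moitra (2013) and Diakonikolas et al. (2021b). Our aggregation adapts robust gradient steps (Prasad et al. 2020), spectral weights (Cheng et al. 2019), and Ky Fan programs (Cherapanamjeri et al. 2020; Diakonikolas et al. 2021a). Treating a small subspace separately is an idea of Diakonikolas et al. (2018).

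Section 2 gives the model and lower bound, and Section 3 develops the procedure. Section 4 contains the main result, Theorem 1. Section 5 applies it to CQR, and Section 6 discusses limitations. The appendices contain the remaining proofs.

## 2 Model, target, and identification

### 2.1 Common-slope model with self-reported curvature

The $m$ workers consist of a fixed unknown honest set $\mathcal H$ and a Byzantine set $\mathcal B$. The server knows an integer $1\le b\le m$ with $|\mathcal B|\le b$. It also knows a bound $\|\beta^*\|\le R$ on the common slope. This bound affects only the running time, through $\log R$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_J^2=v^\top Jv$.

Each site sends three messages in order:

1. a curvature matrix $A_k\succeq0$;
2. an estimate $z_k$, with a matrix $0\preceq V_k\preceq I$ estimating the covariance of $A_k^{1/2}(z_k-\beta^*)$;
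3. a second, independent estimate $\tilde z_k$.

Malformed messages are replaced by zero. Byzantine workers may collude and may know $\beta^*$ and all distributions. In each round they act after seeing all honest messages of that round and of earlier rounds. They do not see honest data that have not been sent.

In a *Gaussian instance*, honest site $k$ holds one vector $\bar z_k$, and $A_k^{1/2}(\bar z_k-\beta^*)$ is standard normal on the range of $A_k$. By adding and subtracting independent Gaussian noise, the site obtains two independent estimates, each with curvature $A_k/2$.

### 2.2 Why the pooled information is not attainable

Information concentrated at a few sites cannot be trusted. The following definition measures how widely it is spread.

**Definition 1.** For $J\succeq0$ and $t>0$, the honest sites *supply* $(J,t)$ if there are matrices $\Gamma_k$ with
$$0\preceq\Gamma_k\preceq A_k,\qquad \Gamma_k\preceq J/t,\qquad \sum_{k\in\mathcal H}\Gamma_k\succeq J.\tag{1}$$

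One collection of matrices usually supplies many incomparable pairs. Enlarging any $A_k$ preserves all of them.

**Proposition 1 (Identification boundary and lower bound).** Fix $J\succ0$, an integer $t\ge1$ with $t+b\le m$, and $\delta\le1/4$. Let $R$ be sufficiently large. For every protocol and estimator there is a Gaussian instance supplying $(J,t)$ in which, with probability at least $\delta$,
$$\|\hat\beta-\beta^*\|_J\ge c\Big\{\sqrt{p+\log(1/\delta)}+\frac b{\sqrt t}\Big\},$$
where $c>0$ is absolute. If $t\le b$, there is such an instance in which $\|\hat\beta-\beta^*\|\ge R$ with probability at least $1/2$.

Appendix E gives the proof.

## 3 Curvature-capped robust regression

### 3.1 The robust information matrix

The parallel sum of positive semidefinite matrices (Anderson and Duffin 1969) is defined by
$$v^\top(A:\Lambda)v=\min_x\{\|x\|_A^2+\|v-x\|_\Lambda^2\}.$$
It is monotone in both arguments, bounded above by each, and continuous along decreasing sequences. For $\Lambda\succ0$ it equals $\Lambda(A+\Lambda)^{-1}A$. Thus $A:\Lambda$ is the curvature $A$ softly capped at $\Lambda$.

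**Proposition 2 (Greatest supplied information).** For each $s>0$, the equation
$$J=\sum_{k\in\mathcal H}A_k:(J/s)\tag{2}$$
has a greatest positive semidefinite solution $J_s$. Moreover:

(a) The honest sites supply $(J_s,s)$.

(b) If they supply $(J,t)$ with $t>s$, then $J_s\succeq(1-s/t)J$.

(c) $J_s\succ0$ if and only if
$$s<t^*:=\min_{V\ne\{0\}}\frac{\sum_{k\in\mathcal H}\dim(A_kV)}{\dim V},$$
where $V$ ranges over subspaces of $\mathbb R^p$.

The proof is in Appendix B. As $s\downarrow0$, $J_s$ tends to the pooled information. The threshold $t^*$ depends only on the kernels of the $A_k$.

### 3.2 Calibration with a matrix ridge

The server does not know $\mathcal H$, so it uses all reports. Fix $\eta\in(0,1]$ and a *level* $s$, and put
$$F(\Lambda)=s^{-1}\Big(R^{-2}I+\sum_{k=1}^mA_k:\Lambda\Big).$$
Start from $s^{-1}(R^{-2}I+\sum_kA_k)$ and iterate $F$. Stop at the first $\Lambda$ with $F(\Lambda)\succeq(1-\eta/100)\Lambda$, and set $\hat J_s=s\Lambda$.

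The iterates decrease and remain above $R^{-2}I/s$. Each step before stopping multiplies the determinant by at most $1-\eta/100$. There are therefore at most $100\eta^{-1}\log\det(I+R^2\sum_kA_k)$ steps. By monotonicity and induction, every iterate dominates $J_s/s$. Hence, whatever the Byzantine reports,
$$\hat J_s\succeq(1-s/t)J\quad\text{for every supplied $(J,t)$ with }t>s.\tag{3}$$

The calibrated score of site $k$ is a Newton step with matrix ridge $\Lambda$:
$$g_k(\beta)=\Lambda^{1/2}(A_k+\Lambda)^{-1}A_k(z_k-\beta),\qquad B_k=\Lambda^{-1/2}(A_k:\Lambda)\Lambda^{-1/2}.$$
The server adds its own term $g_0(\beta)=-R^{-2}\Lambda^{-1/2}\beta$, with $B_0=R^{-2}\Lambda^{-1}$. By construction,
$$0\preceq B_k\preceq I\quad(k\ge1),\qquad (1-\eta/100)sI\preceq G:=\sum_{k=0}^mB_k\preceq sI.\tag{4}$$
Thus the total curvature is nearly isotropic, and no worker holds more than one unit of it in any direction. No local matrix $A_k$ is inverted.

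### 3.3 Robust aggregation across levels

A low level retains more information, while a high level gives each faulty site less influence. The procedure uses a range of levels. Fix $\delta\le1/4$, write $d=p+\log(1/\delta)$, and set
$$\varrho(t)=\sqrt d+\frac b{\sqrt t}+\sqrt{\nu b}.$$
Here $\nu$ bounds the bias of the $V_k$, as in Assumption 1 below. It is zero in Gaussian instances. Let $C_0$ be the constant in Lemma 1.

**Algorithm 1 (Curvature-capped robust regression).**

1. Let $s_j=2^jC_0b$ for $0\le j\le j^*$, where $j^*$ is the first index with $s_j\ge b^2$. Let $s_\circ=(1+\eta/2)b$. Calibrate at each of these levels.
2. At level $s_j$, compute the estimate $\hat\beta_{s_j}$ of Appendix C, with failure probability $2^{j-j^*-2}\delta$.
3. At level $s_\circ$, compute the candidate set $\mathcal L$ of Appendix D, with failure probability $\delta/2$.
4. Return a minimizer $\hat\beta$ of
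$$\Psi(\beta)=\max\Big\{\min_{\beta'\in\mathcal L}\frac{\|\beta-\beta'\|_{\hat J_{s_\circ}}}{\varrho(s_\circ)},\ \max_{j}\frac{\|\beta-\hat\beta_{s_j}\|_{\hat J_{s_j}}}{\varrho(s_j)}\Big\}.$$

The last step is one convex program for each candidate. We treat convex programs as exactly solvable; polynomially many bits of accuracy change only the constants below.

## 4 Nonasymptotic analysis

The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$. Call a random vector $\omega$ *1-sub-Gaussian* if $\mathbb Ee^{u^\top\omega}\le e^{\|u\|^2/2}$ for all $u$.

**Assumption 1 (Honest reports).** Put $\omega_k=A_k^{1/2}(z_k-\beta^*)$ and $\tilde\omega_k=A_k^{1/2}(\tilde z_k-\beta^*)$. Conditionally on the honest curvature matrices:

- the pairs $(\omega_k,V_k)$ and the vectors $\tilde\omega_k$, $k\in\mathcal H$, are mutually independent;
- each $\omega_k$ and $\tilde\omega_k$ is symmetric about zero and 1-sub-Gaussian;
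- $\|\mathbb EV_k-\mathbb E\omega_k\omega_k^\top\|\le\nu$ for a known $\nu\le1$.

The assumption places no restriction on the $A_k$. Section 5 verifies it for CQR with errors that may be asymmetric and heavy-tailed.

**Lemma 1 (One level).** There is an absolute constant $C_0$ such that, for each $s\ge C_0b$, with probability at least $1-\delta$,
$$\|\hat\beta_s-\beta^*\|_{\hat J_s}\le C\varrho(s).$$

**Lemma 2 (Near the identification boundary).** With probability at least $1-\delta$:

(a) Some $\beta\in\mathcal L$ satisfies $\|\beta-\beta^*\|_{\hat J_{s_\circ}}\le C_\eta\varrho(s_\circ)$.

(b) Every $\beta\in\mathcal L$ satisfies $\|\beta-\beta^*\|_J\le C_\eta\varrho(s_\circ)$ for all supplied $(J,t)$ with $t\ge(1+\eta)b$.

These are proved in Appendices C and D. Since $\hat J_s$ is observable, Lemma 1 also provides a confidence ellipsoid.

**Theorem 1 (Adaptive minimax estimation).** Under Assumption 1 and for every Byzantine strategy, with probability at least $1-\delta$,
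$$\|\hat\beta-\beta^*\|_J\le C_\eta\Big\{\sqrt{p+\log(1/\delta)}+\frac b{\sqrt t}+\sqrt{\nu b}\Big\}\tag{5}$$
simultaneously for all supplied $(J,t)$ with $t\ge(1+\eta)b$. For fixed $\eta$, the running time is polynomial in $m$, $p$, $\log(1/\delta)$, $\log R$, and the bit length of the reports.

*Proof.* For $j<j^*$ we have $j^*-j\le2^{j^*-1-j}\le b^2/s_j$. The reduced failure probabilities therefore change each $\varrho(s_j)$ by at most an absolute factor. Their total is at most $\delta$. On the intersection of the events in Lemmas 1 and 2,
$$\Psi(\hat\beta)\le\Psi(\beta^*)\le C_\eta.$$
We show that any $\beta$ with $\Psi(\beta)\le C_\eta$ satisfies (5).

Suppose first that $t\ge2C_0b$, and let $s$ be the largest $s_j\le t/2$. Either $s>t/4$ or $s\ge b^2$, so $\varrho(s)\le2\varrho(t)$. By (3), $J\preceq2\hat J_s$. The triangle inequality through $\hat\beta_s$ gives (5).

Otherwise $(1+\eta)b\le t<2C_0b$. Then $\varrho(s_\circ)\le C\varrho(t)$, and (3) gives $J\preceq4\eta^{-1}\hat J_{s_\circ}$. Hence $\beta$ is within $C_\eta\varrho(t)$ of a member of $\mathcal L$ in the $J$-norm, and Lemma 2(b) gives (5). The operation counts are in Section 3.2 and Appendices C and D. $\square$

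When $\nu=0$, the bound matches Proposition 1. By Proposition 2, it controls the whole slope whenever $(1+\eta)b<t^*$.

For example, suppose $A_k\succeq nP_k$, where the $P_k$ are orthogonal projections with $\sum_{\mathcal H}P_k\succeq cmI$ for a constant $c>0$. Then $(cmnI,cm)$ is supplied. For $\nu=0$ and $\alpha=b/m\le c/(1+\eta)$,
$$\|\hat\beta-\beta^*\|\le C_\eta\Big\{\sqrt{\frac{d}{cmn}}+\frac\alpha{c\sqrt n}\Big\}.$$
This is the rate for identical sites. Yet every $A_k$ may be singular, and their nonzero eigenvalues may differ by arbitrary factors. For a dense slope, the Euclidean contamination term of Wu and Shi (2026) is $\alpha\sqrt{p\log(pm)/n}$, and it requires well-conditioned sites.

Proposition 1 concerns the worst case over a class. The next result concerns each individual collection of matrices.

**Proposition 3 (Every curvature profile).** Fix the reported matrices $A_1,\dots,A_m$ of a Gaussian instance. Define $J_t$ by (2) using all $m$ of them, and let
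$$\mathcal E=\{v:\|v\|_{J_t}\le\sqrt p+b/\sqrt t\ \text{ for all }t\ge2C_0b\}.$$
Against any $b$ faults, Algorithm 1 with $\eta=1$ and $\delta=0.1$ has $\hat\beta-\beta^*\in C\mathcal E$ with probability at least $0.9$.

Conversely, let $v\in\mathcal E$ with $\|v\|\le R$, and let $\|\cdot\|_\star$ be any seminorm. For every estimator, some slope and some attack by at most $Cpb$ sites give
$$\|\hat\beta-\beta^*\|_\star\ge\frac{\|v\|_\star}{12(p+\log2b)}$$
with probability at least $1/4$.

Thus, in fixed dimension, the matrices $J_t$ determine the attainable error for every profile and every seminorm, up to a logarithm and a constant multiple of the fault budget. The proof is in Appendix E.

**Corollary 1 (Sparse slopes).** Suppose Assumption 1 holds and $\beta^*$ has at most $k_0\le p/2$ nonzero entries. At an extra cost $p^{O(k_0)}$ in time, (5) holds with $p$ replaced by $k_0\log(ep/k_0)$. For this it suffices that the submatrices $A_{k,SS}$ supply $(J_{SS},t)$ for every set $S$ of size $2k_0$.

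*Proof.* If $S$ contains the support of $\beta^*$, the estimate $A_{k,SS}^+(A_kz_k)_S$ has standardized error $O_k\omega_k$ for a known contraction $O_k$. The restricted reports, with $O_kV_kO_k^\top$, therefore satisfy Assumption 1. Form the criterion $\Psi_S$ for each $S$, with failure probability $\delta/\binom p{2k_0}$. Minimize $\max_{S\supset T}\Psi_S(\beta_S)$ over sets $T$ of size $k_0$ and vectors $\beta$ supported in $T$. The truth has value at most $C_\eta$. Apply the proof of Theorem 1 to a set $S$ containing the selected $T$ and the true support. $\square$

## 5 Application to composite quantile regression

Fix quantile levels $0<\tau_1<\dots<\tau_q<1$. Honest site $k$ has $n_k$ independent records
$$Y_{ki}=x_{ki}^\top\beta^*+\varepsilon_{ki},\qquad x_{ki}\sim N(\mu_k,\Sigma_k),$$
where $\mu_k$ and $\Sigma_k\succeq0$ are unknown and arbitrary. Sites are independent. The errors are independent of the covariates and have an unknown site-specific law. That law has density at least $\underline f/\sigma_k$ within distance $c_f\sigma_k$ of each selected quantile, where $\underline f,c_f>0$ are fixed and the site knows $\sigma_k$. Nothing else is assumed about the errors.

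Each site splits its records in half. On each half it computes the unsmoothed CQR fit of Zou and Yuan (2008), with its own intercepts and a few artificial null covariates. The fitted null coefficients estimate the local variance. Artificial covariates were used for variable selection by Wu et al. (2007). Appendix F specifies the reports and proves the following result.

**Corollary 2 (Unconditional CQR rate).** Suppose $n_k\ge C'\{\operatorname{rank}\Sigma_k+\log(m/\delta)\}$ at every honest site. With probability at least $1-4\delta$,
$$\|\hat\beta-\beta^*\|_J\le C'\Big\{\sqrt{p+\log(1/\delta)}+\frac b{\sqrt t}\Big\}$$
for all $(J,t)$ supplied by the matrices $n_k\Sigma_k/\sigma_k^2$ with $t\ge(1+\eta)b$. The constant $C'$ depends only on $\eta,q,\underline f,c_f$.

There is no smoothing or nuisance offset, and $m$ may be exponential in the local sample sizes. Proposition 1 also holds for this model with normal errors, so the rate is minimax over any such class that contains them.

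## 6 Conclusion and Discussion

Curvature heterogeneity affects the minimax error through the amount of information that can be spread over more than $b$ sites. Equation (2) computes this information, and the same equation applied to untrusted reports gives a calibration that attains it.

The result has limits. Each site transmits $O(p^2)$ numbers. The order of the messages matters, because it makes the calibration independent of the honest errors. The exponent in the running time grows rapidly as $\eta\downarrow0$; it is absolute if only $t\ge2C_0b$ is required. The CQR verification uses Gaussian covariates.

Finally, sites of rank $r$ have $t^*\le mr/p$. When $r\ll p$, particular designs tolerate more faults than Theorem 1 covers, which is why a factor $p$ appears in Proposition 3. A polynomial-time version of Corollary 1 is not established here.

## Appendix A. Notation and high-probability events

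Fix a level $s\ge1$ and condition on all first-round messages, so that $\Lambda$ is fixed. For a candidate $\beta$, put $e=\Lambda^{1/2}(\beta^*-\beta)$. To *move by* $y$ is to add $\Lambda^{-1/2}y$ to $\beta$, which replaces $e$ by $e-y$.

Let $W_k=\Lambda^{1/2}(A_k+\Lambda)^{-1}A_k^{1/2}$ and $S_k=W_kV_kW_k^\top$. Since $W_kW_k^\top=B_k-B_k^2$, we have $0\preceq S_k\preceq B_k$ for every worker. For honest $k$,
$$g_k=\xi_k+B_ke,\qquad \xi_k=W_k\omega_k,\qquad \mathbb Ee^{u^\top\xi_k}\le e^{u^\top B_ku/2}.$$
Similarly, $g_0=\xi_0+B_0e$, where $\|\xi_0\|^2=R^{-2}\beta^{*\top}B_0\beta^*\le s$. Put $H=B_0+\sum_{\mathcal H}B_k$ and $\bar\xi=\xi_0+\sum_{\mathcal H}\xi_k$. By (4),
$$g_0+\sum_{\mathcal H}g_k=He+\bar\xi,\qquad \{(1-\eta/100)s-b\}I\preceq H\preceq sI,\qquad \sum_{\mathcal H}\|B_ke\|^2\le s\|e\|^2.\tag{6}$$

Let $K_r(M)$ be the sum of the $r$ largest eigenvalues of a symmetric matrix $M$. This function is convex and subadditive.

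We use Dudley's bound in the following form (Vershynin 2018, Theorem 8.1.6). Let a centered process $Z$ be indexed by a subset of a ball of radius $a$ in $\mathbb R^N$, with $\|Z(u)-Z(v)\|_{\psi_2}\le L\|u-v\|$. Then its oscillation is at most $CLa\sqrt{N+x}$ with probability at least $1-2e^{-x}$.

**Lemma A.1.** Fix $1\le r\le p$. With probability at least $1-\delta$, the following hold for all $\|u\|,\|v\|\le1$ and all $a_k\in[0,1]$:
$$\|\bar\xi\|+\Big|\sum_{\mathcal H}\sin(u^\top\xi_k)\Big|+\Big|\sum_{\mathcal H}(u^\top\xi_k)(u^\top B_kv)\Big|\le C\sqrt{ds},\tag{7}$$
$$\Big\|\sum_{\mathcal H}(\xi_k\xi_k^\top-S_k)\Big\|\le C(\sqrt{ds}+d)+\nu s,\qquad \Big\|\sum_{\mathcal H}\xi_k\xi_k^\top\Big\|\le C(s+d),\tag{8}$$
$$K_r\Big(\sum_{\mathcal H}a_k\xi_k\xi_k^\top\Big)\le40r\sum_{\mathcal H}a_k+C(se^{-2r}+rd).\tag{9}$$

*Proof.* Consider the summands $u^\top\xi_k$, $\sin(u^\top\xi_k)$, and $(u^\top\xi_k)(u^\top B_kv)$. They are centered by symmetry and vanish at $u=0$. Their increments have $\psi_2$ norm at most $C(\|u-u'\|_{B_k}+\|v-v'\|_{B_k})$. Independence and $\sum B_k\preceq sI$ give $L=C\sqrt s$ in Dudley's bound. This proves (7).

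For a unit vector $u$, the variable $(u^\top\xi_k)^2-u^\top S_ku$ has $\psi_1$ norm at most $Cu^\top B_ku$. Its mean is at most $\nu u^\top B_ku$ in absolute value. Bernstein's inequality on a $1/4$-net gives the first part of (8). The second follows from $\sum S_k\preceq sI$.

For (9), fix $U\in\mathbb R^{p\times r}$ with $\|U\|\le1$. Put $Z_k=\|U^\top\xi_k\|^2$ and $\mu_k=\operatorname{tr}(U^\top B_kU)$, so that $\mu_k\le r$ and $\sum\mu_k\le rs$. Averaging the sub-Gaussian bound over a Gaussian argument gives
$$\mathbb Ee^{Z_k/4}\le\det(I-U^\top B_kU/2)^{-1/2}\le e^{\mu_k/2}.\tag{10}$$
Hence, by convexity of the exponential,
$$\mathbb Ee^{(Z_k-10r)_+/4}\le1+e^{-5r/2}(e^{\mu_k/2}-1)\le1+(\mu_k/r)e^{-2r}.$$
Apply Markov's inequality over a $1/2$-net of the spectral unit ball, which has at most $5^{pr}$ points. On the net, $\sum(Z_k-10r)_+\le C(se^{-2r}+rd)$, and so
$$\sum a_kZ_k\le10r\sum a_k+C(se^{-2r}+rd).$$
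The square root of the left side is a seminorm in $U$. Its supremum over the ball is at most twice its maximum over the net. Taking $U$ with orthonormal columns proves (9). $\square$

## Appendix B. Proof of Proposition 2

Let $F_0(\Lambda)=s^{-1}\sum_{\mathcal H}A_k:\Lambda$. Its iterates $\Lambda^{(j)}$, started from $s^{-1}\sum_{\mathcal H}A_k$, decrease to a fixed point $\Lambda_\infty$. Any $\Lambda\preceq F_0(\Lambda)$ lies below the starting point, and hence below every iterate. Thus $J_s=s\Lambda_\infty$ is the greatest solution. Part (a) follows with $\Gamma_k=A_k:\Lambda_\infty$.

For (b), take $\Lambda=(1/s-1/t)J\succeq(t/s-1)\Gamma_k$. Then
$$A_k:\Lambda\succeq\Gamma_k:\{(t/s-1)\Gamma_k\}=(1-s/t)\Gamma_k.\tag{11}$$
Summing gives $F_0(\Lambda)\succeq\Lambda$, so $\Lambda\preceq\Lambda_\infty$.

For (c), suppose first that $\Lambda_\infty\succ0$, and choose coordinates in which it is $I$. Then $\sum_{\mathcal H}B_k=sI$, $B_k\prec I$, and $\ker B_k=\ker A_k$. The compression of $B_k$ to $V$ has rank $\dim(A_kV)$. Taking traces gives $s\dim V<\sum\dim(A_kV)$.

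Conversely, let $s<t^*$. The $A_k$ have no common kernel, so all iterates are positive definite. Suppose $V=\ker\Lambda_\infty$ has dimension $l\ge1$. For $\Lambda=\Lambda^{(j)}$, let $E_j$ be spanned by its $l$ lowest eigenvectors. Their eigenvalues are at most some $\lambda_j\to0$.

Consider the vectors $u\in E_j$ for which $\Lambda^{1/2}u$ is orthogonal to $V\cap\ker A_k=\ker(A_k+\Lambda_\infty)$. They form a space of dimension at least $\dim(A_kV)$. Since $\Lambda\succeq\Lambda_\infty$, they satisfy
$$u^\top(I-B_k)u=u^\top\Lambda^{1/2}(A_k+\Lambda)^{-1}\Lambda^{1/2}u\le\lambda_j\|(A_k+\Lambda_\infty)^+\|\,\|u\|^2.$$
The trace of $\sum_{\mathcal H}B_k$ on $E_j$ is therefore at least $(1-o(1))t^*l$. But $F_0(\Lambda)\preceq\Lambda$ bounds it by $sl$, a contradiction. $\square$

## Appendix C. Robust aggregation at one level

### C.1 Ky Fan weights

**Lemma C.1.** Let $S$ be symmetric, $r<p$, $\lambda>0$, and $M(w)=\sum_{k=1}^mw_kg_kg_k^\top-S$. Let $w\in[0,1]^m$ maximize the concave function $\lambda\sum w_k-K_r(M(w))$. Let $E$ be spanned by the top $r$ eigenvectors of $M(w)$. Put $h=\sum_{\mathcal H}(1-w_k)$ and $D=\sum_{\mathcal H}(1-w_k)g_kg_k^\top$. Then, for unit $u\perp E$,
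$$\lambda h\le K_r(D),\qquad \Big\|\sum_{\mathcal H}(1-w_k)g_k\Big\|\le\sqrt{h\|D\|},\qquad u^\top M(w)u\le\frac{K_r(M(\mathbf 1_{\mathcal H}))+\lambda b}r.$$

*Proof.* Raising all honest weights to one gains $\lambda h$ and increases $K_r$ by at most $K_r(D)$. This gives the first claim. The second is the Cauchy–Schwarz inequality. Comparison with $\mathbf 1_{\mathcal H}$ gives $K_r(M(w))\le K_r(M(\mathbf 1_{\mathcal H}))+\lambda b$. The third claim follows because $u^\top M(w)u\le K_r(M(w))/r$. $\square$

### C.2 Pilot estimate

We now prove Lemma 1, on the event of Lemma A.1. Take $C_0\ge100$ and start at $\beta=0$. Choose $w\in[0,1]^m$ to minimize $\|\sum w_kg_kg_k^\top\|$ subject to $\sum(1-w_k)\le b$. Then move by $(g_0+\sum w_kg_k)/s$.

Since $\mathbf 1_{\mathcal H}$ is feasible, the minimum is at most $\sigma^2=\|\sum_{\mathcal H}g_kg_k^\top\|$. By (6) and (8), $\sigma\le C\sqrt{s+d}+\sqrt s\|e\|$. By Cauchy–Schwarz, the retained Byzantine sum and the removed honest sum each have norm at most $\sqrt b\,\sigma$. The new error is therefore at most
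$$\Big(\frac1{100}+\frac bs+2\sqrt{\frac bs}\Big)\|e\|+C\sqrt{\frac{d+b}s}\le\frac{\|e\|}4+C\sqrt{\frac{d+b}s}.$$
After $\lceil\log_4(R\sqrt{s\|\Lambda\|})\rceil$ steps,
$$s\|e\|^2\le C(d+b).\tag{12}$$
If $d\ge b$, this pilot is $\hat\beta_s$, and Lemma 1 follows.

### C.3 Refinement

Suppose $d<b$, and evaluate all scores at the pilot. For large $C_0$, (12) gives $\|e\|\le1$ and $s\|e\|^2\le Cb$. Put
$$\bar b=b+\sqrt{ds},\qquad a=\bar b+\sqrt{\nu bs}=\sqrt s\,\varrho(s),\qquad r=\lceil\log(s/\bar b)\rceil.$$
Since $d\le\bar b^2/s$ and $r\le s/\bar b$, we have $se^{-2r}+rd\le2\bar b$.

*Directions outside a small subspace.* If $r\ge p$, set $E=\mathbb R^p$ and skip this step. Otherwise apply Lemma C.1 with $S=\sum_{k=1}^mS_k$ and $\lambda=100r$. By (9) and $\|B_ke\|\le1$,
$$100rh\le K_r(D)\le82rh+C\bar b.$$
Thus $rh$ and $\|D\|$ are at most $C\bar b$, and so is the norm of the removed honest sum.

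Expanding $g_k=\xi_k+B_ke$ and using (6)–(8) gives $\|M(\mathbf 1_{\mathcal H})\|\le C\bar b+\nu s$. The Byzantine matrices $S_k$ contribute at most $b$ to this bound. For unit $u\perp E$,
$$\sum_{\mathcal B}w_k(u^\top g_k)^2=u^\top\{M(w)-M(\mathbf 1_{\mathcal H})+D\}u\le C(\bar b+\nu s).$$
By Cauchy–Schwarz, $|\sum_{\mathcal B}w_ku^\top g_k|\le Ca$. Also $\|(G-H)e\|\le b$. If $\Pi$ projects onto $E^\perp$, we obtain
$$\Big\|\Pi\Big(g_0+\sum_{k=1}^mw_kg_k-Ge\Big)\Big\|\le Ca.\tag{13}$$

*Directions inside the subspace.* Let $\mathcal N$ be a $1/2$-net of the unit sphere of $E$. It can be constructed with $e^{O(r)}=s^{O(1)}$ points. For a small absolute constant $\theta$ and $u\in\mathcal N$, define
$$T(u)=u^\top g_0+\theta^{-1}\sum_{k=1}^m\sin(\theta u^\top g_k),\qquad \ell(u)=B_0u+\sum_{k=1}^m\cos(\theta u^\top g_k)B_ku.$$
For honest $k$, Taylor's formula gives
$$\big|\sin(\theta u^\top g_k)-\theta\cos(\theta u^\top g_k)\,u^\top B_ke-\sin(\theta u^\top\xi_k)\big|\le\theta^2\|B_ke\|^2/2.$$
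Each Byzantine site contributes at most $\theta^{-1}+1$ to $T(u)-\ell(u)^\top e$. By (6) and (7),
$$|T(u)-\ell(u)^\top e|\le Ca.\tag{14}$$
Moreover, $\sum_{\mathcal H}(u^\top g_k)^2\le Cs$. For sufficiently small $\theta$,
$$\|\ell(u)-su\|\le s/100+2b+C\theta^2s\le s/20.$$

*Combining the two parts.* Regard the left sides of (13) and (14) as convex functions of the unknown $e$. Let $\hat e$ minimize their maximum, and move by $\hat e$ to obtain $\hat\beta_s$. Both $e$ and $\hat e$ satisfy (13) and (14). For $\Delta=\hat e-e$, this gives
$$s\|\Pi\Delta\|\le Ca+s\|\Delta\|/100,\qquad s\|(I-\Pi)\Delta\|\le2s\max_{u\in\mathcal N}|u^\top\Delta|\le Ca+s\|\Delta\|/10.$$
Hence $\|\hat\beta_s-\beta^*\|_{\hat J_s}=\sqrt s\|\Delta\|\le C\varrho(s)$. $\square$

## Appendix D. Proof of Lemma 2

Here $s=s_\circ$, so $b\le(1-\eta/3)s$ and (6) gives $H\succeq(\eta s/4)I$. Byzantine sites may hold most of the calibrated curvature. We therefore build a list containing an accurate point, and then use the third message to prune it. Put $\rho=\sqrt{1+d/s}$ and $\gamma=\eta/56$. Work on the event of Lemma A.1, with failure probability $\delta/3$.

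### D.1 A rough starting point

We use random subsampling, as in Fischler and Bolles (1981). After the second round, draw independent Poisson variables $N_k$ with mean $\pi=16\log(4p)/(\eta s)$. Solve the linear equation
$$g_0(\beta)+\pi^{-1}\sum_{k=1}^mN_kg_k(\beta)=0.$$
With probability at least $e^{-\pi b}\ge(4p)^{-16/\eta}$, no Byzantine site is drawn. In that case $\tilde He=-\xi_0-\pi^{-1}\sum_{\mathcal H}N_k\xi_k$, where $\tilde H=B_0+\pi^{-1}\sum_{\mathcal H}N_kB_k$.

For independent random symmetric matrices, Tropp (2012, Theorem 3.6) gives
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum X_k\Big)\le y\Big\}\le e^y\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{-X_k}\Big).$$
Take $X_0=\pi B_0$ and $X_k=N_kB_k$, for which $\log\mathbb Ee^{-X_k}=\pi(e^{-B_k}-I)\preceq-\pi B_k/2$. It follows that $\tilde H\succeq(\eta s/16)I$ with probability at least $3/4$. Also, by (7) and (8),
$$\mathbb E_N\Big\|\xi_0+\pi^{-1}\sum_{\mathcal H}N_k\xi_k\Big\|^2=\|\bar\xi\|^2+\pi^{-1}\sum_{\mathcal H}\|\xi_k\|^2\le Cps^2\rho^2.$$
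One trial therefore gives $\|e\|\le C\sqrt p\,\rho/\eta$ with probability at least $(4p)^{-16/\eta}/2$. Among $\lceil2(4p)^{16/\eta}\log(3/\delta)\rceil$ trials, one succeeds except with probability $\delta/3$.

### D.2 Branching refinement

Let $r=\lceil\gamma^{-4}\rceil$, and let $\kappa_1$ be a large constant depending on $\eta$. Suppose $\|e\|\le L$, where $L\ge\kappa_1\rho$. If $r\ge p$, take $E=\mathbb R^p$. Otherwise (6)–(8) give
$$K_r\Big(\sum_{\mathcal H}g_kg_k^\top\Big)\le Crs\rho^2+2sL^2\le3sL^2,\qquad\|\bar\xi\|\le\gamma sL.$$
Apply Lemma C.1 with $S=0$ and $\lambda=L^2/\gamma^2$. Then $h\le3\gamma^2s$, so the removed honest sum has norm at most $3\gamma sL$. For unit $u\perp E$ we have $u^\top M(w)u\le4\gamma^2sL^2$. The projection of the Byzantine sum onto $E^\perp$ therefore has norm at most $2\gamma sL$. Thus
$$\Big\|\Pi\Big(g_0+\sum w_kg_k-He\Big)\Big\|\le6\gamma sL.$$

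Take a $\gamma sL$-net of the ball of radius $sL$ in $E$. For each net point $y$, create a branch that moves by $\{y+\Pi(g_0+\sum w_kg_k)\}/s$. There are at most $C_\eta$ branches. One of them has error at most
$$(1-\eta/4+7\gamma)L=(1-\eta/8)L.$$

Start from every trial with $L=\kappa_1\sqrt p\,\rho$, and continue until $L<\kappa_1\rho$. The depth is $O(\eta^{-1}\log2p)$. The leaves form a list of size at most $(4p)^{C_\eta}\log(3/\delta)$. It contains a point $\beta_\circ$ with $\|e_\circ\|\le\kappa_1\rho$, and so $\|\beta_\circ-\beta^*\|_{\hat J_s}\le C_\eta\varrho(s)$.

### D.3 Elimination

Let $\tilde g_k$ and $\tilde\xi_k$ be the scores and noise formed from $\tilde z_k$. For an ordered pair $(\beta_1,\beta_2)$ from the list, put $v=\Lambda^{1/2}(\beta_2-\beta_1)$ and
$$q_k=\frac{\|v\|_{B_k}^2}{\|v\|_{B_k}^2+\vartheta^2},\qquad y_k=\frac{v^\top\tilde g_k(\beta_1)}{\|v\|_{B_k}^2+\vartheta^2}.$$
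Here $\vartheta$ is the smallest number at least $\kappa_2\rho$ for which $\sum_{k=1}^mq_k\le2s$. The constant $\kappa_2$ is chosen below. Let $\psi$ be projection onto $[-\gamma,1]$. Eliminate $\beta_1$ if $\sum_{k=1}^m\psi(y_k)>b+\gamma s$ for some $\beta_2$. The survivors form $\mathcal L$. The asymmetric clipping prevents Byzantine sites from cancelling honest evidence.

Consider a pair containing $\beta_\circ$. Set $\iota=0$ if $\beta_1=\beta_\circ$, and $\iota=1$ if $\beta_2=\beta_\circ$. For honest $k$,
$$y_k=\iota q_k+\chi_k,\qquad \chi_k=\frac{v^\top(\tilde\xi_k+B_ke_\circ)}{\|v\|_{B_k}^2+\vartheta^2}.$$
The list is independent of the $\tilde\xi_k$. Given the list, the random part of $\chi_k$ has variance proxy at most $q_k/\vartheta^2$. The other part is at most $\sqrt{q_k}\|e_\circ\|_{B_k}/\vartheta$ in absolute value.

Apply the sub-Gaussian and Bernstein bounds, Cauchy–Schwarz, and a union bound over the list. With probability at least $1-\delta/3$, for all such pairs,
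$$\Big|\sum_{\mathcal H}\chi_k\Big|\le C_\eta s/\kappa_2,\qquad\sum_{\mathcal H}\chi_k^2\le C_\eta s/\kappa_2^2,$$
where $C_\eta$ does not depend on $\kappa_2$. Separating the cases $\iota q_k\le1/2$ and $\iota q_k>1/2$ gives $|\psi(y_k)-y_k|\le\chi_k^2/\gamma+2q_k|\chi_k|$. For large $\kappa_2$, therefore,
$$\Big|\sum_{\mathcal H}\psi(y_k)-\iota\sum_{\mathcal H}q_k\Big|\le\gamma s.$$
Taking $\iota=0$ shows that $\beta_\circ$ survives, which proves (a).

Now let $\beta_1$ survive, and take $\beta_2=\beta_\circ$. If $\sum_{\mathcal H}q_k\ge s$, the statistic would be at least $s-2\gamma s>b+\gamma s$. Hence $\sum_{\mathcal H}q_k<s$. The full sum is then below $2s$, so $\vartheta=\kappa_2\rho$.

Let $(J,t)$ be supplied with $t\ge(1+\eta)b$. Put $c=1-s/t\ge\eta/4$, $\Delta=\beta_\circ-\beta_1$, and $x=c\|\Delta\|_J^2$. By (3) and (11), $\|v\|_{B_k}^2\ge c\|\Delta\|_{\Gamma_k}^2$. These lower bounds are each at most $x/t$, and they sum to at least $x$. Thus
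$$s>\sum_{\mathcal H}q_k\ge\frac x{x/t+\vartheta^2}.$$
Rearranging gives $c^2\|\Delta\|_J^2\le s\vartheta^2=\kappa_2^2(s+d)$. Together with (a) and (3), this proves (b). $\square$

## Appendix E. Lower bounds

We use the contamination construction of Chen et al. (2018) with site-dependent probabilities. Faulty sites hold false data and then follow the protocol, so the bounds apply to all protocols.

**Lemma E.1.** Let $\|v\|\le R$ and $a_k=\|v\|_{A_k}$. Suppose a set $\mathcal I$ of sites satisfies
$$\sum_{k\in\mathcal I}\min(1,a_k)\le b'/8,\qquad\sum_{k\notin\mathcal I}a_k^2\le1/4.$$
For every estimator and seminorm, some $\beta^*\in\{0,v\}$ and some attack by at most $b'$ sites give error at least $\|v\|_\star/2$ with probability at least $1/4$.

*Proof.* Let $P_k,Q_k$ be the site laws under $0$ and $v$. Their Kullback–Leibler divergence is $a_k^2/2$, so their total variation distance $\epsilon_k$ is at most $\min(1,a_k)$. The law $\max(P_k,Q_k)/(1+\epsilon_k)$ arises from either one by contamination with probability $\epsilon_k/(1+\epsilon_k)$.

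Contaminate the sites in $\mathcal I$ independently in this way. By Pinsker's inequality, the two joint laws are within total variation $1/4$. One of the two error probabilities is therefore at least $3/8$. By Markov's inequality, more than $b'$ faults occur with probability at most $1/8$. Some fixed admissible fault set thus gives error probability at least $1/4$. $\square$

*Proof of Proposition 1.* If $t\le b$, give $2t$ sites curvature $J/t$ and the others zero. Let half of these $2t$ sites hold data from $v$ and half from $-v$, where $\|v\|=R$. Either half may be honest. This proves the last claim, and also the first when $R$ is large.

If $t>b$, give $t+b$ sites curvature $J/t$ and the others zero. Every admissible honest set supplies $(J,t)$. Without faults, the total information is at most $2J$. The usual Fano and two-point bounds give the term $c\sqrt{p+\log(1/\delta)}$. Lemma E.1, with $\mathcal I$ containing all sites and $\|v\|_J=b/(16\sqrt t)$, gives the other term. $\square$

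These arguments use only the divergences $a_k^2/2$. Those are the same for centered Gaussian designs with normal errors and $A_k=n_k\Sigma_k/\sigma_k^2$.

*Proof of Proposition 3.* Inequality (3) remains valid for pairs supplied by all reported matrices. The case $t\ge2C_0b$ in the proof of Theorem 1 therefore gives the upper bound.

For the converse, factor out the common kernel of the $A_k$. At level $t$, the iterates of Appendix B are then positive definite and satisfy $\sum B_k\preceq tI$. With $a_k=\|v\|_{A_k}$, each iterate gives $a_k^2/(a_k^2+\|v\|_\Lambda^2)\le\|B_k\|\le\operatorname{tr}B_k$. Summing and passing to the limit, we obtain
$$\sum_k\frac{a_k^2}{a_k^2+u_t^2}\le pt,\qquad u_t=\sqrt{p/t}+b/t,\qquad t\ge t_0=2C_0b.$$
Thus at most $2pt$ sites have $a_k\ge u_t$, and the others satisfy $\sum a_k^2\le2ptu_t^2$.

Let $t_1$ be the first number $2^jt_0$, $j\ge0$, that is at least $b^2/p$. Put $\mathcal I=\{k:a_k\ge u_{t_1}\}$. Outside $\mathcal I$, $\sum a_k^2\le8p^2$. For each smaller $t=2^jt_0$, the sites with $u_{2t}\le a_k<u_t$ have $\sum a_k\le4ptu_t\le8pb$. There are at most $\log_2(2b)$ such levels, and at most $2pt_0$ sites remain. Lemma E.1 now applies to $v/\{6(p+\log2b)\}$ with $b'=Cpb$. $\square$

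## Appendix F. Verification for composite quantile regression

Fix one half of one honest site, with $n$ records, and suppress $k$. The centered covariates span the range of $\Sigma$ almost surely. Work in that range, since the intercepts absorb the remaining part of $x^\top\beta^*$.

Append $l=\lceil\log(m/\delta)\rceil$ independent standard normal covariates, whose true coefficients are zero. Let $p'=\operatorname{rank}\Sigma+l$, and let $\theta^*\in\mathbb R^{p'}$ be the extended slope. With $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$, let $\hat\theta$ be the slope that minimizes
$$\sum_{i=1}^n\sum_{j=1}^q\rho_{\tau_j}(Y_i-a_j-x_i^\top\theta)$$
over $(a,\theta)$. Break ties by the smallest centered residual sum of squares. Let $\Omega$ be the centered Gram matrix, and put $\zeta=\Omega^{1/2}(\hat\theta-\theta^*)/\sigma$.

*Spherical symmetry.* Write the centered design as $Q\Omega^{1/2}$. Its law is invariant under rotations of $\mathbb R^n$ that fix the constant vector. Hence $Q$ is a uniform orthonormal frame orthogonal to that vector, and it is independent of $\Omega$. By equivariance, $\sigma\zeta$ is the fitted slope of the errors on $Q$. Replacing $Q$ by $QO$, for an orthogonal $O$, replaces $\zeta$ by $O^\top\zeta$. Thus $\zeta$ is spherically symmetric and independent of $\Omega$. Its law does not depend on the design mean or covariance, given $p'$.

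*Radius.* We may therefore take standard normal covariates and $\sigma=1$. Let $\Phi(\phi)$ be the loss at displacement $\phi\in\mathbb R^{q+p'}$ from the true parameters, minus the loss at zero. If $F_\varepsilon$ is the error distribution function and $a_j^*$ its $\tau_j$-quantile, a shift $u$ raises the expected check loss by
$$\int_0^u\{F_\varepsilon(a_j^*+y)-\tau_j\}\,dy\ge\underline f\min(u^2,c_f^2)/2.$$
The shifts are Gaussian, so $\mathbb E\Phi(\phi)\ge c'n\|\phi\|^2$ for $\|\phi\|\le1$.

The check loss is Lipschitz. For fixed $a$, Dudley's bound gives $|\Phi-\mathbb E\Phi|\le C'a\sqrt{np'}$ on the ball of radius $a$, with probability at least $1-e^{-p'}/2$. Choose $a\le1$ to be a large multiple of $\sqrt{p'/n}$. Then $\Phi>0$ on the boundary, and convexity puts every minimizer inside the ball.

For $n\ge Cp'$, Gaussian covariance concentration gives $nI/4\preceq\Omega\preceq4nI$ with probability at least $1-e^{-p'}/2$. Consequently, for a constant $K$ depending on $q,\underline f,c_f$,
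$$\mathbb P(\|\zeta\|>K\sqrt{p'})\le e^{-p'}\le\delta/m.$$
Condition on $\|\zeta\|\le K\sqrt{p'}$ for every honest half. This preserves independence and spherical symmetry. The even moments of a coordinate on the sphere of radius $\sqrt{p'}$ are at most the Gaussian ones. Hence $\zeta/K$ is now 1-sub-Gaussian.

*Reports.* Split $\hat\theta$ into its genuine part $z$ and its artificial part $\hat\theta_0$. Let $\Omega_1$ and $\Omega_0$ be the inverses of the corresponding diagonal blocks of $\Omega^{-1}$. Define
$$A=\frac{\Omega_1}{(4K\sigma)^2},\qquad Z=\frac{\|\hat\theta_0\|_{\Omega_0}^2}{(K\sigma)^2},\qquad\hat v=\min\{1,Z/(16l)\}.$$
Given $\Omega$, we have $A^{1/2}(z-\beta^*)=O_1\zeta/(4K)$ and $Z=\|O_0\zeta/K\|^2$, where $O_1$ and $O_0$ have orthonormal rows. The standardized error therefore has covariance $vI$, with $v=\mathbb EZ/(16l)$. The calculation in (10) gives
$$|\mathbb E\hat v-v|\le\mathbb Ee^{(Z-16l)/4}\le e^{-l}\le1/m.$$

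Extend $A$ and $z$ by zero to $\mathbb R^p$. Let $A^{(1)},A^{(2)}$ come from the two halves. The site reports $A_k=A^{(1)}:A^{(2)}$, the two estimates, and
$$V_k=\hat v^{(1)}A_k^{1/2}(A^{(1)})^+A_k^{1/2}.$$
Since $A_k\preceq A^{(1)},A^{(2)}$, each standardized error is multiplied by a contraction. Assumption 1 thus holds with $\nu=1/m$, so that $\sqrt{\nu b}\le1$.

Finally, the lower bound on the Gram matrices gives $A_k\succeq c'n_k\Sigma_k/\sigma_k^2$. Every pair $(J,t)$ in Corollary 2 therefore yields a pair $(c'J,t)$ supplied by the reports. The radius and Gram events fail with total probability at most $3\delta$, and Theorem 1 completes the proof. $\square$
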